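# A Cubic Regularized Symmetric Rank-1 Quasi-Newton Method With One-Step Q-Order Greater Than One at Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The main theorem of Chen, Lam and Chan states that, under hypotheses on the generated matrices, the cubic regularized symmetric rank-1 method (CuREG-SR1) in dimension $d$ takes at least $q-d$ superlinear steps in every $q$ iterations. We keep the CuREG-SR1 update and give a new rule for its cubic parameter, together with a restart test. The rule uses upper bounds on the Lipschitz constants of the gradient and the Hessian. Each iteration costs one gradient and $O(d^2)$ operations. Suppose that a nonterminating run has a limit point $x^*$ with positive definite Hessian. We prove that the run converges to $x^*$ and that *every* sufficiently late step satisfies

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|^{1+\gamma_d},\qquad \gamma_d=\frac1{d+6+4\sqrt{d+1}}.$$

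No convexity, linear independence of the steps, bound on the matrices or bound on the SR1 denominator is assumed. The convergence is also $(d+2)$-step quadratic, with R-order at least $1+(1+o(1))\ln d/d$. In contrast, we show that the original parameter rule can give Q-order exactly one.

**INDEX TERMS** quasi-Newton method, symmetric rank-1, cubic regularization, Q-order, R-order.

## I. INTRODUCTION

In many estimation and learning tasks one has to solve

$$\min_{x\in\mathbb R^d}f(x)\tag{1}$$

when gradients are affordable and Hessians are not. Quasi-Newton methods then use the iteration

$$x_{k+1}=x_k-\lambda_kB_k^{-1}\nabla f(x_k),\tag{2}$$

where $\lambda_k$ is a stepsize and $B_k$ is built from gradient differences along earlier steps. Let $e_k=\|x_k-x^*\|$ be the distance to the limit. We ask whether such a method can guarantee

$$e_{k+1}\le e_k^{1+\gamma}\quad\text{for all large }k\tag{3}$$

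with a fixed $\gamma>0$, that is, a one-step Q-order greater than one. The difficulty is that $B_k$ learns curvature only along the steps. The steps may avoid a direction for a long time and then return to it, and the information stored for that direction is then out of date.

For the symmetric rank-1 (SR1) update, Conn, Gould and Toint [3] exclude this behavior by assuming that the steps are uniformly linearly independent. Khalfan, Byrd and Schnabel [4] drop that assumption. They obtain $(d+1)$-step superlinear and $2d$-step quadratic convergence when the matrices stay bounded and positive definite and the denominators are not too small. Benson and Shanno [2] introduced CuREG-SR1 to preserve positive definiteness. Chen, Lam and Chan [1, Theorem 3] adapted the argument of [4] to it, concluding that $q-d$ out of every $q\ge d+1$ steps are superlinear. These results do not say which steps are the good ones.

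Later work removes the hypotheses on the matrices by enlarging $B_k$ before each update. For strongly convex problems, Ye et al. [5] obtain a local rate in this way, and Wang, Fadili and Ochs [6] obtain a global rate for a cubic regularized SR1 method. Both rates have the form $\exp(-\Omega(k\ln k))$.

Doubly exponential rates without independence assumptions are known for methods that use additional derivative information. The method of Griewank, Schlenkrich and Walther [7] uses adjoint Jacobian products, and its local R-order is at least the positive root of $t^d(t-1)=1$. Kumada, Marumo and Takeda [8] obtain a global doubly exponential rate for a BFGS method that uses generalized eigenvectors of the true Hessian.

None of these estimates implies (3), and for the classical methods (3) can fail. Yuan [9] showed that the Q-orders of variable metric methods have infimum one. Liu, Li and Wen [10] recently constructed a smooth strongly convex function on which BFGS with exact line search has Q-order exactly one. We know of no earlier proof of (3) for an SR1 or BFGS method that evaluates gradients only at its quasi-Newton iterates and assumes nothing about the geometry of the steps.

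The contributions of this paper are the following.

- We give a rule for the cubic parameter of CuREG-SR1 that uses upper bounds on the two Lipschitz constants of $f$. If $f$ is bounded below, the gradients tend to zero without a line search (*Theorem 1*).
- At a limit point with positive definite Hessian, the restarts cease, the matrices stay bounded and positive definite, and the cubic parameter becomes constant (*Lemma 2*). The convergence is $(d+2)$-step quadratic, and the R-order is at least the positive root of $t^d(t-1)=1/2$ (*Theorem 2*).
- Our main result is that, under the same assumptions, (3) holds with $\gamma=\gamma_d=(1-o(1))/d$ (*Theorem 3*).
- The parameter rule of [1] cannot give such a result. It can have Q-order one even when no update is skipped (*Proposition 1*).

Section II defines the algorithm, and Section III analyzes it. Section IV treats the original rule, and Section V concludes.

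*Mathematical Notation:* $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\preceq$ is the semidefinite order. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $H_k=B_k^{-1}$. The letters $c$ and $C$ denote positive constants that may depend on $f$ and on the run, but not on $k$. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$.

## II. ALGORITHM DEFINITION

We use the smoothness assumptions of [1].

*Assumption 1:* The function $f$ is twice continuously differentiable, and $\nabla f$ is Lipschitz continuous with constant $L'>0$.

*Assumption 2:* The Hessian $\nabla^2f$ is Lipschitz continuous with constant $L''>0$.

The constants $L'$ and $L''$ need not be the smallest possible.

### A. CUBIC REGULARIZED SR1 UPDATE

Given a cubic parameter $M_k$, CuREG-SR1 [1], [2] replaces $y_k$ by

$$\tilde y_k=y_k+\tfrac12M_k\|s_k\|s_k\tag{4}$$

and sets

$$H_{k+1}=H_k+\frac{(s_k-H_k\tilde y_k)(s_k-H_k\tilde y_k)^T}{(s_k-H_k\tilde y_k)^T\tilde y_k}.\tag{5}$$

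The corresponding direct update is

$$B_{k+1}=B_k-\frac{(B_ks_k-\tilde y_k)(B_ks_k-\tilde y_k)^T}{(B_ks_k-\tilde y_k)^Ts_k}.\tag{6}$$

It satisfies the secant equation $B_{k+1}s_k=\tilde y_k$.

### B. CHOICE OF THE CUBIC PARAMETER

The rule of [1] takes $M_k=0$ if this makes the denominator of (5) positive. Otherwise it takes the value of $M_k$ that maximizes the denominator, provided that this value and the maximum are both positive. In the remaining cases the update is skipped.

The maximizing value satisfies $s_k^T(s_k-H_k\tilde y_k)=\|s_k\|^2/2$. Hence $\|(H_{k+1}-H_k)\tilde y_k\|\ge\|s_k\|/2$. If $H_{k+1}\succeq mI$, then $\|\tilde y_k\|\le\|s_k\|/m$, so this update raises the trace of $H_k$ by at least $m/2$. Theorem 3 of [1] assumes, through its Lemma 1, that this update occurs at every iteration and that the matrices are bounded above and below. Read literally, these hypotheses cannot hold along an infinite run.

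We therefore choose $M_k$ differently. We carry a number $\nu_k$ such that $B_k\succeq\nabla^2f(x_k)+\nu_kI$, and we choose $M_k$ so that this inequality passes to the next iteration. That SR1 preserves upper bounds is well known [5], [6], [11], and the trace argument used below also appears in [6]. Those papers enlarge the whole matrix at every iteration. Here the shift (4) alone is enough, so $B_k$ decreases monotonically between restarts.

---

**Algorithm 1** CuREG-SR1 with a curvature margin

**Input:** $x_0$, $L'$, $L''$. Set $H_0=I/(2L')$, $\nu_0=L'$ and $M=3L''$.

For $k=0,1,\dots$, as long as $g_k\ne0$:

1. Set $p_k=-H_kg_k$.
2. If $\nu_k<2L''\|p_k\|$, *restart*: set $x_{k+1}=x_k-g_k/(2L')$, $H_{k+1}=I/(2L')$ and $\nu_{k+1}=L'$, double $M$, and go to the next $k$.
3. Set $x_{k+1}=x_k+p_k$ and
$$M_k=\min\Big\{M,\ \frac{2\nu_k}{\|s_k\|}-L''\Big\},\qquad\nu_{k+1}=\tfrac12(M_k-L'')\|s_k\|.\tag{7}$$
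4. If $(s_k-H_k\tilde y_k)^T\tilde y_k>0$, compute $H_{k+1}$ by (5). Otherwise set $H_{k+1}=H_k$.

---

## III. CONVERGENCE RESULTS

We first check that the margin is maintained. Let $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=J_ks_k$.

**Lemma 1.** Under *Assumptions 1* and *2*, *Algorithm 1* gives $B_k\succ0$, $\nu_k>0$ and

$$\nabla^2f(x_k)+\nu_kI\preceq B_k\preceq2L'I.\tag{8}$$

If iteration $k$ is not a restart, then $B_{k+1}\preceq B_k$ and $\nu_{k+1}\ge L''\|s_k\|$. If in addition $J_k\succ0$, then $B_{k+1}s_k=\tilde y_k$, and (6) holds unless $B_ks_k=\tilde y_k$.

*Proof:* The bounds (8) hold at the start and after each restart. Suppose that they hold at an iteration $k$ that is not a restart. The test in step 2 gives $M_k\ge3L''$, so $\nu_{k+1}\ge L''\|s_k\|$.

Put $\tilde J=J_k+\frac12M_k\|s_k\|I$. The matrix $J_k$ is within $L''\|s_k\|/2$ of both $\nabla^2f(x_k)$ and $\nabla^2f(x_{k+1})$. Hence (7) gives

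$$\nabla^2f(x_{k+1})+\nu_{k+1}I\preceq\tilde J\preceq\nabla^2f(x_k)+\nu_kI\preceq B_k.$$

Let $v=(B_k-\tilde J)s_k=B_ks_k-\tilde y_k$. If $v=0$, then $B_{k+1}=B_k$ and all claims hold.

If $v\ne0$, then $v^Ts_k>0$. The Cauchy–Schwarz inequality for the form $B_k-\tilde J$ shows that $B'=B_k-vv^T/(v^Ts_k)$ satisfies $\tilde J\preceq B'\preceq B_k$. Moreover, $B'\succ0$ if and only if

$$v^Ts_k-v^TH_kv=(s_k-H_k\tilde y_k)^T\tilde y_k>0.$$

Thus step 4 takes $B_{k+1}=B'$ when $B'\succ0$, and $B_{k+1}=B_k$ otherwise. In both cases $\tilde J\preceq B_{k+1}\preceq B_k$, which proves (8) at $k+1$. If $J_k\succ0$, then $B'\succeq\tilde J\succ0$, so the update is made. ∎

**Theorem 1.** Under *Assumptions 1* and *2*, every iteration of *Algorithm 1* satisfies

$$f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}{4L'}.\tag{9}$$

If $f$ is bounded below, then $\sum_k\|g_k\|^2\le4L'(f(x_0)-\inf f)$.

*Proof:* At a restart, (9) follows from the Lipschitz continuity of $\nabla f$. Otherwise we use the cubic upper bound [12], together with (8) and $\nu_k\ge2L''\|s_k\|$:

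$$\begin{aligned}f(x_{k+1})-f(x_k)&\le g_k^Ts_k+\tfrac12s_k^T\nabla^2f(x_k)s_k+\tfrac16L''\|s_k\|^3\\&\le g_k^Ts_k+\tfrac12s_k^TB_ks_k=-\tfrac12g_k^TH_kg_k.\end{aligned}$$

Since $H_k\succeq I/(2L')$, this proves (9). Summation gives the last claim. ∎

The rates require one further assumption.

*Assumption 3:* The run does not terminate, and $\{x_k\}$ has a limit point $x^*$ with $A:=\nabla^2f(x^*)\succeq\delta I$ for some $\delta>0$.

For strongly convex $f$, every nonterminating run satisfies *Assumption 3*. *Assumptions 1–3* are in force for the rest of this section.

**Lemma 2.** There are finitely many restarts, $x_k\to x^*$ and $e_{k+1}/e_k\to0$. The matrices $B_k$ converge to a limit $B_\infty$. For all large $k$, the parameter $M_k$ is constant, $B_{k+1}s_k=\tilde y_k$, $\|s_k\|\asymp e_k$ and

$$B_k\succeq A+\tfrac12L''\|s_{k-1}\|I.\tag{10}$$

*Proof:* By (9), $f(x_k)$ decreases to $f(x^*)$ and $g_k\to0$. So $\nabla f(x^*)=0$. Let $U$ be a ball about $x^*$ on which $\nabla^2f\succeq\frac\delta2I$. For $x_k\in U$, (8) gives

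$$\|p_k\|\asymp\|s_k\|\asymp\|g_k\|\asymp e_k\asymp\sqrt{f(x_k)-f(x^*)},\tag{11}$$

with constants that depend only on $\delta$ and $L'$.

For small $\eta>0$, a step from the set $\{x\in U:f(x)<f(x^*)+\eta\}$ therefore ends in $U$. By (9) it ends in the same set. The iterates enter this set, so they remain in it and converge to $x^*$.

By (9) and (11), the gap $f(x_k)-f(x^*)$ then contracts by a fixed factor at each iteration. Hence there is a constant $C_0$ such that

$$R_k:=\sum_{i\ge k}\|p_i\|\le C_0\|p_k\|\quad\text{for all large }k.$$

Suppose that there are infinitely many restarts. Just after a sufficiently late one we have $M\ge(1+4C_0)L''$ and $\nu_k=L'\ge2L''R_k$. Whenever $M\ge(1+4C_0)L''$ and $\nu_k\ge2L''R_k$, iteration $k$ is not a restart, and

$$\nu_{k+1}=\min\{\tfrac12(M-L'')\|p_k\|,\ \nu_k-L''\|p_k\|\}\ge2L''R_{k+1}.$$

By induction no further restart occurs, which is a contradiction.

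By *Lemma 1*, the sequence $B_k$ is thus eventually nonincreasing, so it converges. Also $B_{k+1}s_k=\tilde y_k$ for large $k$. Consequently,

$$g_{k+1}=y_k-B_ks_k=(B_{k+1}-B_k)s_k-\tfrac12M_k\|s_k\|s_k=o(\|s_k\|),\tag{12}$$

and $e_{k+1}/e_k\to0$. Since $\nu_k\ge L''\|s_{k-1}\|$, we have $\nu_k/\|s_k\|\to\infty$, so eventually $M_k=M$. Finally, (8) gives $B_k\succeq A+L''(\|s_{k-1}\|-e_k)I$, which implies (10). ∎

We now rescale so that $A$ becomes the identity. Define

$$\varepsilon_k=\|A^{1/2}s_k\|,\qquad u_k=\frac{A^{1/2}s_k}{\varepsilon_k},\qquad\rho_k=\frac{\varepsilon_{k+1}}{\varepsilon_k},\qquad E_k=A^{-1/2}B_kA^{-1/2}-I,$$

$$n_k=\frac{A^{-1/2}(\tilde y_k-As_k)}{\varepsilon_k},\qquad r_k=E_ku_k-n_k,\qquad h_k=u_k^Tr_k.$$

All relations below hold for sufficiently large $k$. *Lemma 2* and *Assumption 2* give $\varepsilon_k\asymp e_k$, $\rho_k\to0$ and

$$c\varepsilon_{k-1}I\preceq E_k\preceq CI,\qquad\|n_k\|\le C\varepsilon_k.\tag{13}$$

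It follows that $h_k\ge c\varepsilon_{k-1}>0$. In particular no update is skipped, and (6) and (12) become

$$E_{k+1}=E_k-\frac{r_kr_k^T}{h_k},\qquad E_{k+1}u_k=n_k,\tag{14}$$

$$r_k=\rho_k(I+E_{k+1})u_{k+1}+O(\varepsilon_k).\tag{15}$$

Put $\Delta_k=\|r_k\|^2/h_k=\operatorname{tr}(E_k-E_{k+1})$. We have $h_k\le\|r_k\|$ and $\varepsilon_k=o(h_k)$. Together with (15), this yields

$$\sum_k\Delta_k<\infty,\qquad\rho_k\le2\|r_k\|\le2\Delta_k,\qquad\frac{\rho_k^2}{h_k}\le4\Delta_k,\qquad\frac{\varepsilon_k}{h_k}\le C\Delta_{k-1}.\tag{16}$$

Let

$$\bar d=\dim\ker(B_\infty-A).$$

This is the number of eigenvalues of $E_k$ that tend to zero. Since $E_{k+1}u_k\to0$, we have $1\le\bar d\le d$. Let $\Lambda_k$ be the largest of these $\bar d$ eigenvalues, and let $V_k$ be the span of their eigenvectors. Then $\Lambda_k$ decreases to zero. The other eigenvalues of $E_k$ stay above a fixed $\lambda_*>0$.

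The matrix $E_{k-i+1}-E_k$ has rank less than $i$. By the min–max principle and (13),

$$\text{the $i$th smallest eigenvalue of $E_k$ is at least }c\varepsilon_{k-i},\qquad1\le i\le d.\tag{17}$$

**Lemma 3.** For $z\ge0$, let $\theta_k(z)=\det(E_{k+1}+zI)/\det(E_k+zI)$. Then

$$(E_k+zI)^{-1}r_k=\theta_k(z)(E_{k+1}+zI)^{-1}r_k,\qquad0<\theta_k(z)\le\min\Big\{1,\frac{z+C\varepsilon_k}{h_k}\Big\}.\tag{18}$$

*Proof:* By (14), $\theta_k(z)=1-r_k^T(E_k+zI)^{-1}r_k/h_k$, and this number lies in $(0,1]$. Multiplying $(E_k+zI)^{-1}r_k$ by $E_{k+1}+zI$ gives $\theta_k(z)r_k$, which is the identity. The last bound follows from

$$r_k^T(E_k+zI)^{-1}r_k\ge2u_k^Tr_k-u_k^T(E_k+zI)u_k=h_k-u_k^Tn_k-z.\qquad∎$$

The case $z=0$ gives a multistep rate. Its form is modelled on the R-order result of [7].

**Theorem 2.** Under *Assumptions 1–3*, for all large $k$ and all $q\ge\bar d+1$,

$$e_{k+q}\le e_k\prod_{i=k}^{k+q-\bar d-1}e_i^{1/2}\le e_k^{1+(q-\bar d)/2}.\tag{19}$$

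In particular $e_{k+d+2}\le e_k^2$. Moreover, $e_k\le\exp(-c\,\sigma_{\bar d}^{\,k})\le\exp(-c\,\sigma_d^{\,k})$ for large $k$, where $\sigma_n>1$ solves $\sigma^n(\sigma-1)=1/2$.

*Proof:* By (16) and (18),

$$\rho_i^2\le4\Delta_ih_i\le C\Delta_i\varepsilon_i\frac{\det E_i}{\det E_{i+1}}.$$

Multiply these inequalities over $k\le i<k+q$. We have $\det E_k\le C$, and (17) gives $\det E_{k+q}\ge c\,\varepsilon_{k+q-1}\cdots\varepsilon_{k+q-\bar d}$. Since $\varepsilon_i\asymp e_i$, we obtain

$$\frac{e_{k+q}^2}{e_k^2}\le\prod_{i=k}^{k+q-1}(C\Delta_i)\prod_{i=k}^{k+q-\bar d-1}e_i,$$

with $C$ independent of $q$. For large $i$ we have $C\Delta_i\le1$ and $e_{i+1}\le e_i<1$. This proves (19).

Now fix a large $k$, and put $\ell_q=-\ln e_{k+q}$ and $\sigma=\sigma_{\bar d}$. We claim that $\ell_q\ge\ell_0\sigma^{q-\bar d}$. This is clear for $q\le\bar d$. For larger $q$, (19) and induction give

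$$\ell_q\ge\ell_0\Big(1+\frac12\sum_{i=0}^{q-\bar d-1}\sigma^{i-\bar d}\Big)=\ell_0\sigma^{q-\bar d}.$$

Finally, $\sigma_n$ decreases in $n$, so $\sigma_{\bar d}\ge\sigma_d$. ∎

Taking logarithms in the equation for $\sigma_n$ shows that $\sigma_n=1+(1+o(1))\ln n/n$.

*Theorem 2* still allows isolated slow steps. To exclude them, we show that no direction in $V_k$ can be hidden from the iteration. For $w\in\mathbb R^d$ and $z\ge0$, define

$$F_k(z;w)=w^T(E_k+zI)^{-1}E_ku_k,\qquad\Phi_k(w)=\sup_{z>0}z|F_k(z;w)|.\tag{20}$$

The seminorm $\Phi_k$ vanishes exactly on the orthogonal complement of the Krylov space generated by $E_k$ and $u_k$. Its use here is motivated by the classical fact that feedback preserves controllability [13]. By (13), replacing $E_ku_k$ by $r_k$ in (20) changes $\Phi_k(w)$ by at most $C\varepsilon_k\|w\|$.

We need two properties of rational functions.

**Lemma 4.** Let $F(z)=\sum_{i=1}^nc_i/(z+\mu_i)$, with $n\le d$ and all $\mu_i>0$. There is a constant $C_d$, depending only on $d$, with the following properties.

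(a) If all $\mu_i\ge a>0$, then $(z+a)|F(z)|\le C_d\sup_{t\ge a}t|F(t)|$ for all $z\ge0$.

(b) Suppose that no $\mu_i$ lies in $(b/4,b)$, and let $F_b$ be the sum of the terms with $\mu_i\ge b$. Then $\sup_{z>0}z|F_b(z)|\le C_d\sup_{z>0}z|F(z)|$.

*Proof:* In this proof, $C$ depends only on $d$. For any $a>0$, put $S_a=\sup_{t\ge a}t|F(t)|$. The polynomial $F(z)\prod_i(z+\mu_i)$ has degree less than $d$. On $[a,2a]$ it is bounded by $(S_a/a)\prod_i(2a+\mu_i)$. By scaling and the equivalence of norms on such polynomials,

$$|F(\zeta)|\le\frac{CS_a}a\prod_i\frac{2a+\mu_i}{|\zeta+\mu_i|}\qquad(\zeta\in\mathbb C,\ |\zeta|\le a).\tag{21}$$

In case (a), each factor is at most 3 for $\zeta\in[0,a]$. The range $z\ge a$ is immediate.

In case (b), take $a=b/2$. Each factor in (21) is at most 5 on the circle $|\zeta|=b/2$. For $z\ge b$, the residue theorem gives

$$|F(z)-F_b(z)|=\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=b/2}\frac{F(\zeta)}{z-\zeta}\,d\zeta\Big|\le\frac{CS_{b/2}}z.$$

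Thus $\sup_{z\ge b}z|F_b(z)|\le CS_{b/2}$. Applying (a) to $F_b$ with $a=b$ finishes the proof. ∎

The next lemma is the key step. A hidden vector can be traced back to a fixed iteration, where it contradicts the lower bound (13) supplied by the cubic term.

**Lemma 5.** For every $T>0$ and all sufficiently large $k$,

$$\Phi_k(w)\ge T\varepsilon_k\|w\|\qquad\text{for all }w\in V_k.\tag{22}$$

*Proof:* It suffices to treat large $T$. The constants $c$, $C$ and $C_1$ below do not depend on $T$. Call $w\ne0$ *hidden at time $k$* if $\Phi_k(w)\le T\varepsilon_k\|w\|$, and put $\chi_k(w)=\|E_kw\|/\|w\|$.

Let $w^+$ be hidden at time $k+1$. We construct a vector $w^-$ that is hidden at time $k$. Scale $w^+$ so that $w=(I+E_{k+1})^{-1}w^+$ is a unit vector. Then $\|w^+\|\le C$. By (13) and *Lemma 4(a)*,

$$|F_{k+1}(z;w^+)|\le\frac{CT\varepsilon_{k+1}}{z+\varepsilon_k}\qquad(z\ge0).$$

With (15), this gives

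$$\big|w^TE_{k+1}(E_{k+1}+zI)^{-1}r_k\big|\le\rho_k|F_{k+1}(z;w^+)|+C\varepsilon_k\le\frac{CT\rho_k^2\varepsilon_k}{z+\varepsilon_k}+C\varepsilon_k.\tag{23}$$

Set $\alpha=w^Tr_k/h_k$ and $w^-=w-\alpha u_k$. Taking $z=0$ in (23) and using (16), we find

$$|\alpha|\le\beta_k:=C(T\Delta_k+\Delta_{k-1}).$$

The sequence $\beta_k$ is summable, so we may assume that $\beta_k\le1/2$. Then $1-\beta_k\le\|w^-\|\le3/2$. Since $r_k^Tw^-=0$, (14) gives

$$E_kw^-=E_{k+1}w^-=E_{k+1}w-\alpha n_k.\tag{24}$$

We now use $z(E_k+zI)^{-1}=I-E_k(E_k+zI)^{-1}$, followed by $r_k^Tw^-=0$, (24) and (18):

$$z(w^-)^T(E_k+zI)^{-1}r_k=-\theta_k(z)\,w^TE_{k+1}(E_{k+1}+zI)^{-1}r_k+\alpha\,n_k^T(E_k+zI)^{-1}r_k.$$

By (13), $\|(E_k+zI)^{-1}r_k\|\le1+C\rho_{k-1}\le2$. So the last term is at most $C\varepsilon_k$ in absolute value. For the other term, apply $\theta_k(z)\le C(z+\varepsilon_k)/h_k$ to the first summand on the right of (23), and $\theta_k(z)\le1$ to the second. By (16), the result is

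$$\Phi_k(w^-)\le C_1(T\Delta_k+1)\varepsilon_k\|w^-\|.$$

Hence $w^-$ is hidden at time $k$, provided that $T\ge2C_1$ and $C_1\Delta_k\le1/2$.

The functions $\mu^2$ and $(1+\mu)^2$ both increase for $\mu>0$. Chebyshev's sum inequality in an eigenbasis of $E_{k+1}$ therefore gives $\chi_{k+1}(w)\le\chi_{k+1}(w^+)$. From (24) we obtain

$$\chi_k(w^-)\le\frac{\chi_{k+1}(w^+)+C\varepsilon_k}{1-\beta_k}.\tag{25}$$

Fix $j$ so large that the construction applies for all $k\ge j$ and $\prod_{k\ge j}(1-\beta_k)\ge1/2$. Suppose that $w_K$ is hidden at some time $K\ge j$. Repeating the construction back to time $j$ produces a vector $w_j\ne0$. By (13) and (25),

$$c\varepsilon_{j-1}\le\chi_j(w_j)\le2\chi_K(w_K)+2C\sum_{k\ge j}\varepsilon_k.$$

The last sum is $o(\varepsilon_{j-1})$ as $j\to\infty$. So, if $j$ was fixed large enough, every vector hidden at a time $K\ge j$ satisfies $\chi_K\ge c\varepsilon_{j-1}/4$. On $V_K$, however, $\chi_K\le\Lambda_K\to0$. Thus $V_K$ contains no hidden vector when $K$ is large. ∎

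Next we show that a large value of $\Lambda_k$ would force an almost hidden vector a few iterations earlier.

**Lemma 6.** For each fixed integer $q\ge1$ there is a constant $C_q$ such that, for all large $k$,

$$\Lambda_k^{\,q-1}\le C_q\,\frac{e_k}{e_{k-q}^2}.\tag{26}$$

*Proof:* For $0<a\le\Lambda_k$, let $V_k(a)$ be the span of the eigenvectors of $E_k$ with eigenvalues in $[a,\Lambda_k]$. Put

$$m_k(a)=\min\{\Phi_k(w):w\in V_k(a),\ \|w\|=1\},\qquad\kappa=4^{-d-1}.$$

We claim that, for all large $k$ and uniformly in $0<a\le\Lambda_{k+1}$,

$$m_k(\kappa a)\le\frac{C\rho_k}a\,m_{k+1}(a).\tag{27}$$

Let $w^+$ attain $m_{k+1}(a)$, and let $w=(I+E_{k+1})^{-1}w^+$. Then $w\in V_{k+1}(a)$ and $1/2\le\|w\|\le1$. *Lemma 4(a)* gives $|F_{k+1}(z;w^+)|\le Cm_{k+1}(a)/a$ for all $z\ge0$. By (18) and (15),

$$zw^T(E_k+zI)^{-1}r_k=\theta_k(z)\rho_k\big[F_{k+1}(0;w^+)-F_{k+1}(z;w^+)\big]+O(\varepsilon_k),$$

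uniformly in $z$. Therefore

$$\Phi_k(w)\le\frac{C\rho_k}a\,m_{k+1}(a)+C\varepsilon_k.\tag{28}$$

It remains to move $w$ into a spectral subspace of $E_k$. Among the $d+1$ values $b=4^{-i}a$, $1\le i\le d+1$, there is one for which $(b/4,b)$ contains no eigenvalue of $E_k$. For large $k$, the interval $(\lambda_*/4,\lambda_*)$ contains none either. Let $\Pi$ be the orthogonal projector onto $V_k(b)$. Applying *Lemma 4(b)* at these two gaps and subtracting gives $\Phi_k(\Pi w)\le C\Phi_k(w)$.

Since $E_k\succeq E_{k+1}\succ0$, we have

$$w^TE_k^{-1}w\le w^TE_{k+1}^{-1}w\le\frac{\|w\|^2}a,\qquad w^TE_kw\le(\Lambda_{k+1}+\Delta_k)\|w\|^2.$$

By the first bound, the eigenvalues of $E_k$ below $b\le a/4$ carry at most a quarter of $\|w\|^2$. By the second, the same is true for large $k$ of the eigenvalues that are at least $\lambda_*$. Thus $\|\Pi w\|^2\ge\|w\|^2/2\ge1/8$.

Since $\Pi w\in V_k(\kappa a)$, the bound (28) holds with $m_k(\kappa a)$ on the left and a larger $C$. By *Lemma 5*, the term $C\varepsilon_k$ is at most $m_k(\kappa a)/2$ for large $k$. This proves (27).

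Testing (20) on a unit eigenvector gives $m_k(\Lambda_k)\le\Lambda_k$. We apply (27) $q$ times and use *Lemma 5* once more:

$$\varepsilon_{k-q}\le m_{k-q}(\kappa^q\Lambda_k)\le C_q\,\rho_{k-q}\cdots\rho_{k-1}\,\Lambda_k^{1-q}=C_q\frac{\varepsilon_k}{\varepsilon_{k-q}}\Lambda_k^{1-q}.$$

Since $\varepsilon_k\asymp e_k$, this is (26). ∎

We can now prove the main result. Write $\gamma_n=1/(n+6+4\sqrt{n+1})$.

**Theorem 3.** Let *Assumptions 1–3* hold for *Algorithm 1*, and let $\bar d=\dim\ker(B_\infty-\nabla^2f(x^*))\le d$. For all sufficiently large $k$,

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|^{1+\gamma_{\bar d}}\le\|x_k-x^*\|^{1+\gamma_d}.\tag{29}$$

In the other direction, there is $c>0$ such that, for all large $k$,

$$\|x_{k+\bar d}-x^*\|\ge c\,\|x_k-x^*\|^{\bar d+1}.\tag{30}$$

*Proof:* We first show that $\rho_k\le4\Lambda_k$. By (13) and (16), $E_ku_k=r_k+n_k\to0$. Hence (14)–(16) give

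$$\|E_kr_k\|\le\Delta_k\|r_k\|+C\rho_k\|E_{k+1}u_{k+1}\|+C\varepsilon_k=o(\|r_k\|).$$

The component of $r_k$ orthogonal to $V_k$ has norm at most $\|E_kr_k\|/\lambda_*=o(\|r_k\|)$. The component of $r_k=E_ku_k-n_k$ in $V_k$ has norm at most $\Lambda_k+\|n_k\|=\Lambda_k+o(\|r_k\|)$. So for large $k$,

$$\rho_k\le2\|r_k\|\le4\Lambda_k.\tag{31}$$

Let $t=\lceil2\sqrt{\bar d+1}\,\rceil$ and $q=\bar d+2+t$. *Theorem 2* gives $e_k\le e_{k-q}^{(t+4)/2}$, that is, $e_{k-q}^2\ge e_k^{4/(t+4)}$. Substituting this into (26) and using (31), we obtain

$$\frac{e_{k+1}}{e_k}\le C\Lambda_k\le Ce_k^{\gamma},\qquad\gamma=\frac t{(t+4)(\bar d+1+t)}.$$

By the choice of $t$,

$$\frac1\gamma=\bar d+5+t+\frac{4(\bar d+1)}t<\bar d+6+4\sqrt{\bar d+1}.$$

Thus $\gamma>\gamma_{\bar d}\ge\gamma_d$. The strict inequality absorbs the constant $C$ for large $k$, which proves (29).

Finally, (17) gives $\Lambda_k\ge ce_{k-\bar d}$. Taking $q=\bar d$ in (26) then yields (30). ∎

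By *Theorem 2* and (30), the R-order of every such run lies between $\sigma_{\bar d}$ and $(\bar d+1)^{1/\bar d}$. Both bounds equal $1+(1+o(1))\ln\bar d/\bar d$ as $\bar d\to\infty$. In particular, on no run can the exponent $\gamma_{\bar d}$ in (29) be enlarged by more than a factor $O(\ln(\bar d+1))$.

## IV. THE ORIGINAL PARAMETER RULE

The proof of *Theorem 3* depends on the margin (10), which is created by a cubic parameter that stays positive. The rule of [1] takes $M_k=0$ whenever it can. We show that (3) may then fail, even on a run with bounded positive matrices and no skipped update. This is a simple analogue of the examples in [9] and [10].

**Proposition 1.** Let the Armijo constant of [1, Algorithm 1] be less than $1/2$. There are a strongly convex function $f:\mathbb R\to\mathbb R$ satisfying *Assumptions 1* and *2* and a starting point with the following properties. That algorithm takes a unit step and makes an SR1 update at every iteration, $1/2\le B_k\le1$, and (3) fails for every $\gamma>0$.

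*Proof:* Take $x_0>0$ small and $x_1=x_0^2$. Define

$$x_{k+2}=x_{k+1}x_k\quad(k\text{ even}),\qquad x_{k+2}=x_{k+1}^{k+2}\quad(k\text{ odd}).$$

Then $x_{k+2}\le x_{k+1}x_k$ and $x_{k+1}\le x_k/2$ for all $k$. For even $k\ge2$ we have $x_{k+2}=x_{k+1}^{1+1/(k+1)}$. So this sequence tends to $x^*=0$ and violates (3) for every $\gamma>0$.

To realize it as a run, set

$$B_0=1,\qquad B_{k+1}=B_k\frac{x_k-x_{k+1}}{x_k-x_{k+2}},\qquad g_k=B_k(x_k-x_{k+1}).$$

Then $x_{k+1}=x_k-g_k/B_k$ and $B_{k+1}s_k=y_k$. Since $1-x_{k+1}/x_k\le B_{k+1}/B_k<1$, the numbers $B_k$ decrease to a limit $B_\infty\ge1-3x_0$. Also $g_k=B_{k+1}(x_k-x_{k+2})$, so

$$|g_k-B_\infty x_k|\le x_k\sum_{j\ge k+1}\frac{x_{j+1}}{x_j}+x_{k+2}\le3x_k^2.$$

Let $\psi$ be a smooth function supported in $[3/4,5/4]$ with $\psi(1)=1$. Define $f$ by $f(0)=0$ and

$$f'(x)=B_\infty x+\sum_k(g_k-B_\infty x_k)\,\psi(x/x_k).$$

The terms of the sum have disjoint supports. The $k$th term has first derivative $O(x_k)$ and second derivative $O(1)$. Hence $f''$ exists, is Lipschitz continuous, and equals $1+O(x_0)$ uniformly. Moreover $f'(x_k)=g_k$.

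For small $x_0$, the unit step therefore passes the Armijo test. In dimension one, the test for a small denominator is passed because $B_{k+1}\ne B_k$. Finally,

$$(s_k-H_ky_k)y_k=s_k^2B_{k+1}(1-B_{k+1}/B_k)>0.$$

So the algorithm makes the SR1 update with $M_k=0$ at every iteration and generates the prescribed sequence. ∎

## V. CONCLUSION

With the rule (7), the cubic term keeps the SR1 matrices above the Hessian by a margin proportional to the previous step. Near a minimizer with positive definite Hessian, this margin prevents the iteration from losing track of any direction in which its matrices converge to the Hessian. The guarantee of $q-d$ superlinear steps out of $q$ thus becomes a Q-order of at least $1+\gamma_d$ at every sufficiently late step, with no hypothesis on the matrices or the steps.

The rates are asymptotic and hold in exact arithmetic, and the algorithm needs upper bounds on $L'$ and $L''$. The R-order bound $\sigma_d$ is slightly smaller than the one obtained in [7] with adjoint products, although both equal $1+(1+o(1))\ln d/d$. We have not determined the best exponent in (29), and we have not analyzed the incremental method of [1].
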